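\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\widehat S}
\newcommand{\Av}{\operatorname{Av}}

\title[Hyperuniform point processes on hyperbolic spaces]{Hyperuniform point processes on hyperbolic tilings and on periodic surfaces of variable negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An isometry invariant point process on the hyperbolic plane or on a regular tree is never hyperuniform: the variance of the number of points in a large ball cannot be negligible compared to its volume. We show that Gromov hyperbolicity is not responsible for this. The universal cover of a closed negatively curved surface carries a hyperuniform point process of constant intensity, invariant under the deck group, if and only if the curvature is not constant. Hyperuniform processes also exist on every locally finite hyperbolic graph with a free cocompact group action, provided that the graph is not quasi-isometric to a tree and that some point of its boundary carries a single horofunction. This covers all regular tilings of the hyperbolic plane by compact polygons.
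\end{abstract}

\maketitle

\section{Introduction}

A point process is hyperuniform when the variance of the number of its points in a large ball is of smaller order than the volume of the ball. Euclidean examples abound, among them randomly shifted lattices and stationary determinantal processes with a projection kernel, see \cite{Tor}. A theorem of Beck \cite{Beck} limits the gain: along a sequence of radii, the variance is at least of the order of the area of the sphere.

In negative curvature spheres are as large as balls, so one expects hyperuniformity to be impossible. Bj\"orklund and Byl\'ehn proved this for all invariant point processes on real hyperbolic spaces \cite{BB}, and Byl\'ehn proved it for regular trees \cite{Byl}, where he also found processes with small variance along a subsequence of radii. Both proofs rest on spherical harmonic analysis. Lazag \cite{Laz} used only coarse geometry. By estimating the volume of the difference of two balls, he bounded the variance from below by a multiple of the volume for homogeneous determinantal processes with a projection kernel on homogeneous Gromov hyperbolic spaces of exponential growth.

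These results suggest that hyperbolicity alone rules out hyperuniformity, whatever the process. We prove that this is false, and that among the spaces considered below the hyperbolic plane and the tree-like graphs are the only possible exceptions. If the metric of a closed hyperbolic surface is perturbed, however slightly, to a metric of non-constant curvature, hyperuniform processes appear on its universal cover. They also exist on regular hyperbolic tilings, which are homogeneous, so the determinantal hypothesis of \cite{Laz} cannot be removed.

\subsection{Main results}
We consider a metric space $(S,d)$ with a measure $\lambda$ and a group of isometries $\Gamma$, in one of two cases.
\begin{enumerate}
\item[$\bullet$] \emph{The continuous case.} The space $S$ is the universal cover of a closed connected smooth Riemannian surface of negative curvature, $\lambda$ is the area and $\Gamma$ is the deck group.
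\item[$\bullet$] \emph{The discrete case.} The space $S$ is the vertex set of a connected, locally finite, non-elementary Gromov hyperbolic graph, $d$ is the graph distance, $\lambda$ is the counting measure, and $\Gamma$ acts freely on $S$ with finitely many orbits.
\end{enumerate}
Let $B_R(z)$ be the open ball of center $z$ and radius $R$. A point process $\Xi$ on $S$ has \emph{intensity} $\rho$ if $\E[\Xi(\Lambda)]=\rho\lambda(\Lambda)$ for every Borel set $\Lambda$. It is \emph{hyperuniform} if
\[
\lim_{R\to\infty}\ \sup_{z\in S}\ \frac{\var(\Xi(B_R(z)))}{\lambda(B_R(z))}=0 .
\]
It is a \emph{factor of i.i.d.} if it is an equivariant measurable function of i.i.d.\ variables indexed by $\Gamma$. Such a process is $\Gamma$-invariant and mixing.

\begin{thm}\label{thm:surf}
In the continuous case, the following are equivalent.
\begin{enumerate}
\item[(i)] The curvature of $S$ is not constant.
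\item[(ii)] For some $\rho>0$, there is a $\Gamma$-invariant hyperuniform point process of intensity $\rho$.
\item[(iii)] For every $\rho>0$, there is a simple hyperuniform point process of intensity $\rho$ which is a factor of i.i.d.
\end{enumerate}
\end{thm}

In the discrete case we make two assumptions. We write $\partial S$ for the Gromov boundary.

\begin{ass}\label{ass:tree}
The space $S$ is not quasi-isometric to a tree.
\end{ass}

\begin{ass}\label{ass:horo}
There is at least one $\xi\in\partial S$ such that, for all $x,x'\in S$, the difference $d(x,y)-d(x',y)$ has a limit as $y\to\xi$.
\end{ass}

\begin{thm}\label{thm:graph}
In the discrete case, under Assumptions \ref{ass:tree} and \ref{ass:horo}, there is for every $\rho\in(0,1)$ a simple hyperuniform point process of intensity $\rho$ which is a factor of i.i.d.
\end{thm}

\begin{cor}\label{cor:tilings}
Simple hyperuniform point processes of any intensity $\rho\in(0,1)$ exist
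\begin{enumerate}
\item[(a)] on the graph of any regular tiling of the hyperbolic plane by compact polygons, with a law invariant under all symmetries of the tiling;
\item[(b)] on the Cayley graph of the group generated by the reflections in the faces of a compact Coxeter polytope of $\mathbb H^n$, $n\ge2$, with a law invariant under this group.
\end{enumerate}
\end{cor}

By \cite{Byl}, Assumption \ref{ass:tree} cannot be dropped. Assumption \ref{ass:horo} may fail, for instance for the product of a graph with an edge, and we do not know whether it is needed. We obtain no rate of decay. We also leave open whether Theorem \ref{thm:surf} holds in higher dimension, with symmetric spaces in place of the hyperbolic plane.

\subsection{Scheme of the proof and organisation of the paper}
In Section \ref{sec:pp} we construct a hyperuniform process whenever large balls asymptotically lie in subspaces of arbitrarily small von Neumann dimension. The construction borrows the idea of rounding by a constrained martingale from discrepancy theory \cite{LM}, and an iterated truncation from \cite{LV}.

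In Section \ref{sec:geo} we show that this condition holds as soon as the representation $\pi$ of $\Gamma$ on the space of horospheres is disjoint from the regular representation. The representation $\pi$ records the asymptotic size of the intersection of two balls, which is the quantity estimated in \cite{Laz}. It is a direct integral of twisted versions of the boundary representations of \cite{BM,Gar}.

In Section \ref{sec:osc} we prove that, if disjointness fails, certain oscillatory integrals on the boundary remain bounded. They are truncations of the Knapp--Stein intertwining operator. Related operators are studied in \cite{BP}, and related growth conditions on matrix coefficients of free groups in \cite{HKS}.

This boundedness forces a measure attached to each geodesic to be evenly spread along it. In Section \ref{sec:surf} we deduce that a surface has constant curvature. In Section \ref{sec:graph} we deduce that a graph has a totally disconnected boundary. As in \cite{GMM}, what is played against connectedness there is the integrality of the distance.

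\section{Invariant point processes}\label{sec:pp}

By \cite{Coo}, there is $\alpha>0$ such that $\lambda(B_R(z))$ and the number of points of any $\Gamma$-orbit in $B_R(z)$ are comparable to $e^{\alpha R}$ for large $R$, uniformly in $z$. For a bounded Borel function $\psi:S\to\R$ with bounded support, put
\[
f^\psi_{R,z}(g)=e^{-\alpha R/2}\int_{B_R(z)}\psi(g^{-1}x)\,d\lambda(x),\qquad g\in\Gamma .
\]
For fixed $\psi$, these vectors are bounded in the real space $\ell^2(\Gamma)$. An \emph{invariant projection} is an orthogonal projection $P$ of $\ell^2(\Gamma)$ commuting with left translations. We use the trace $\tau(T)=\langle T\delta_1,\delta_1\rangle$ on the operators commuting with left translations, and recall that $\tau(\bigvee_k P_k)\le\sum_k\tau(P_k)$.

\begin{defi}
The balls of $S$ are \emph{compressible} if, for every $\psi$ and every $\varepsilon>0$, there is an invariant projection $P$ with $\tau(P)\le\varepsilon$ and $\sup_z\|(1-P)f^\psi_{R,z}\|\to0$ as $R\to\infty$.
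\end{defi}

\begin{prop}\label{prop:construct}
If the balls are compressible, there is a simple hyperuniform factor of i.i.d.\ of any intensity $\rho>0$, with $\rho<1$ in the discrete case.
\end{prop}

The process will be the limit of a martingale, whose increments come from the next lemma.

\begin{lem}\label{lem:step}
Assume that the balls are compressible and fix $\psi$. Let $r=(r(g))_{g\in\Gamma}$ be an invariant random field with values in $(0,1]$, let $\sigma^2=\E[r(1)^2]$, and let $\gamma$ be an independent field of i.i.d.\ standard Gaussian variables. There is a field $v$, which is an equivariant function of $(r,\gamma)$ and is odd in $\gamma$, such that
\begin{enumerate}
\item[(a)] $|v(g)|\le r(g)/2$, and $\E[v(1)^2]\ge c\sigma^2$ for an absolute constant $c>0$;
\item[(b)] $\E[\langle f,v\rangle^2]\le4\sigma^2\|f\|^2$ for all finitely supported $f$;
\item[(c)] $\sup_z\E[\langle f^\psi_{R,z},v\rangle^2]\to0$ as $R\to\infty$.
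\end{enumerate}
\end{lem}

\begin{proof}
Consider fields $w$ which are equivariant functions of $(r,\gamma)$, odd in $\gamma$. Call such a field \emph{admissible} if, given $r$, its coordinates belong to the Gaussian Sobolev space $W^{1,2}$ and the matrix $Dw=(\partial w(g)/\partial\gamma(g'))$ is almost surely a contraction of $\ell^2(\Gamma)$. The Gaussian Poincar\'e inequality \cite{Bog} then gives
\begin{equation}\label{eq:poincare}
\E[\langle f,w\rangle^2\mid r]\le\E[\|(Dw)^*f\|^2\mid r]\le\|f\|^2,
\end{equation}
so $\langle f,w\rangle$ is defined for all $f\in\ell^2(\Gamma)$. If $P$ is an invariant projection, the field $(Pw)(g)=\langle P\delta_g,w\rangle$ is admissible, with $D(Pw)=P\,Dw$ since the gradient is closed. Moreover $\E[(Pw)(1)^2\mid r]\le\tau(P)$.

Write $[x]_a=\max(-a,\min(x,a))$ and $a_k=2^{-k}r/32$. Define coordinatewise
\[
w_0=\tfrac14\,r\,[\gamma]_1,\qquad w_{k+1}=P_kw_k-[P_kw_k]_{a_k},\qquad v=w_0-\sum_{k\ge0}[P_kw_k]_{a_k}.
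\]
Here $P_k$ is given by compressibility, with a trace so small that
\[
\E\big[\min(1,\tau(P_k)/a_k(1)^2)\big]\le4^{-k-1}\sigma^2 .
\]
This is possible because $r>0$. Since $|v-w_0|\le r/16$, we have (a).

By the chain rule, $Dw_{k+1}=\one_{A_k}P_k\,Dw_k$, where $A_k=\{g:|P_kw_k(g)|>a_k(g)\}$. Thus every $w_k$ is admissible. By \eqref{eq:poincare} and Chebyshev's inequality,
\[
\E[\langle f,w_{k+1}\rangle^2]\le\P(1\in A_k)\|f\|^2\le4^{-k-1}\sigma^2\|f\|^2 .
\]
Clearly also $\E[\langle f,w_0\rangle^2]\le\sigma^2\|f\|^2$. The identity
\[
w_0-\sum_{k<K}[P_kw_k]_{a_k}=\sum_{k<K}(1-P_k)w_k+w_K
\]
now yields
\[
\E[\langle f,v\rangle^2]^{1/2}\le\sigma\sum_{k\ge0}2^{-k}\|(1-P_k)f\| .
\]
This proves (b), and (c) follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:construct}]
Cut a bounded fundamental domain into finitely many Borel pieces $D$ with $0<\rho\lambda(D)<1$, which are single vertices in the discrete case. It suffices to construct, for each piece, a process with mean measure $\rho\lambda|_{\Gamma D}$, and to superpose these processes independently.

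Add an isolated point $*$ to $\overline D$ and set $\mu_0=\rho\lambda|_D+(1-\rho\lambda(D))\delta_*$. Choose finer and finer finite partitions $\mathcal A_l$ of $D\cup\{*\}$, modulo null sets, into sets of positive measure whose diameters tend to $0$, one of them being $\{*\}$.

\emph{The martingale.} We define random probability measures $\mu_j^g$, $g\in\Gamma$, starting from $\mu_0^g=\mu_0$. Their densities with respect to $\mu_0$ will be positive and constant on the atoms of the current partition. A step consists in choosing deterministically two atoms $I\neq I'$ and setting
\[
\mu^g_{j+1}=\mu^g_j+v_j(g)\big(\mu_0(\cdot\mid I)-\mu_0(\cdot\mid I')\big).
\]
The field $v_j$ is given by Lemma \ref{lem:step}, applied with a fresh Gaussian field, with $r(g)=\min(\mu_j^g(I),\mu_j^g(I'))$, and with $\psi=\psi_j$ the $\lambda$-density on $D$ of $\mu_0(\cdot\mid I)-\mu_0(\cdot\mid I')$. Positivity is preserved, and $(\mu_j^g)_j$ is a martingale because $v_j$ is odd.

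We use the partition $\mathcal A_l$ as long as $\sum_{I\ne I'}\E[\min(\mu^1_j(I),\mu^1_j(I'))]>1/l$, choosing each time a pair with the largest term. Each step increases $\E[\sum_I\mu_j^1(I)^2]$, which is at most $1$, by at least $2c\,\E[r(1)^2]$. Hence we pass to $\mathcal A_{l+1}$ after finitely many steps, and at that time $\E[1-\max_{I\in\mathcal A_l}\mu_j^1(I)]\le1/l$.

The martingale converges weakly, almost surely, to a probability measure $\mu^g_\infty$, and $\mu_j^g(f)$ is the conditional expectation of $\mu_\infty^g(f)$ for every bounded Borel function $f$. By the last inequality, $\mu_\infty^g$ gives mass $0$ or $1$ to every atom. It is therefore the Dirac mass at a random point $X_g$, whose law is $\mu_0$. The process
\[
\Xi=\sum_{g:\,X_g\ne *}\delta_{gX_g}
\]
is a simple factor of i.i.d.\ with the required mean measure.

\emph{The variance.} For $B=B_R(z)$, orthogonality of martingale increments gives
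\begin{equation}\label{eq:varsum}
e^{-\alpha R}\,\var(\Xi(B))=\sum_{j\ge0}\E\big[\langle f^{\psi_j}_{R,z},v_j\rangle^2\big].
\end{equation}
Each term tends to $0$ uniformly in $z$. To control the tail, define for $f\in L^2(D,\lambda)$, extended by $f(*)=0$,
\[
Q_J(f)=\sum_{j\ge J}\E[v_j(1)^2]\Big(\int f\psi_j\,d\lambda\Big)^2=\E\big[(\mu^1_\infty(f)-\mu^1_J(f))^2\big]\le\rho\|f\|^2 .
\]
These quadratic forms decrease to $0$, hence uniformly on compact subsets of $L^2(D,\lambda)$. The restrictions to $D$ of indicators of balls form a relatively compact set. This is trivial in the discrete case. In the continuous case, any sequence of functions $d(\cdot,z)-R$ has a subsequence converging uniformly on $D$ to $\pm\infty$, or to a distance or Busemann function plus a constant, and such functions have null level sets.

By (a) and (b), the terms $j\ge J$ of \eqref{eq:varsum} add up to at most
\[
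\frac4c\,e^{-\alpha R}\sum_gQ_J(\one_{g^{-1}B\cap D}).
\]
Only $O(e^{\alpha R})$ elements $g$ contribute. So this bound tends to $0$ as $J\to\infty$, uniformly in $R$ and $z$, which completes the proof.
\end{proof}

\section{The geometry of $S$}\label{sec:geo}

From now on, Assumption \ref{ass:horo} is in force in the discrete case. In the continuous case we rescale the metric so that the curvature is at most $-1$. The goal of this section is Proposition \ref{prop:compress}, a criterion for compressibility. We refer to \cite{GH} for standard facts on hyperbolic spaces.

\subsection{Horofunctions and the conformal measure}
Fix $o\in S$ and write $|x|=d(o,x)$. Identify $y\in S$ with the function $y(\cdot)=d(\cdot,y)-|y|$. The closure $\hS$ of $S$ for locally uniform convergence is compact, and $\Gamma$ acts on it by $(gy)(x)=y(g^{-1}x)-y(g^{-1}o)$. The set of horofunctions $Z=\hS\setminus S$ maps continuously and equivariantly onto $\partial S$, and this map is bijective in the continuous case. We speak of its \emph{fibres}, and we identify subsets of $S\cup\partial S$ with their preimages in $\hS$.

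The Gromov product $(a|b)=\frac12(|a|+|b|-d(a,b))$ extends to a continuous map $\hS\times\hS\to[0,\infty]$, infinite exactly on the pairs of horofunctions lying in one fibre. Indeed, near any other pair, geodesics from $a$ to $b$ meet a fixed ball, and $-2(a|b)$ is the minimum of $a(x)+b(x)$ over that ball. For some $\delta\geq0$ we have $(a|c)\ge\min((a|b),(b|c))-\delta$ on $\hS$. The product based at $x\in S$ satisfies
\begin{equation}\label{eq:base}
(a|b)_x=(a|b)+\tfrac12(a(x)+b(x)),\qquad a(x)=|x|-2(x|a),\qquad (o|a)_x=|x|-(x|a).
\end{equation}
In particular $(a|b)+(a'|b')-(a|b')-(a'|b)$ does not depend on the base point. In the discrete case the finite values of the product lie in $\frac12\Z$. In the continuous case we have, by \cite[Theorem 5.1]{NS},
\begin{equation}\label{eq:strong}
e^{-(a|c)}\le e^{-(a|b)}+e^{-(b|c)},\qquad a,b,c\in\hS .
\end{equation}

For $\xi\in Z$ and $s\ge0$, let $O(\xi,s)=\{\zeta\in Z:(\xi|\zeta)\ge s\}$. Patterson's construction in $\hS$ and the shadow lemma \cite{Coo} give a probability measure $\nu$ on $Z$ such that
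\begin{equation}\label{eq:conformal}
\frac{dg_*\nu}{d\nu}(\zeta)=e^{-\alpha\zeta(go)},\qquad C^{-1}e^{-\alpha s}\le\nu(O(\xi,s))\le Ce^{-\alpha s}.
\end{equation}
By the Hardy--Littlewood inequality, the function $f^*(\xi)=\sup_{s\geq0} e^{\alpha s}\int_{O(\xi,s)}|f|\,d\nu$ satisfies $\|f^*\|\le C\|f\|$ in $L^2(\nu)$.

To $a,b\in\hS$ with $(a|b)<\infty$ we attach a measure and a function on $Z$:
\[
dm_{a,b}(\zeta)=e^{\alpha((a|\zeta)+(b|\zeta)-(a|b))}d\nu(\zeta),\qquad p_{a,b}(\zeta)=(b|\zeta)-(a|\zeta).
\]
The function $p_{a,b}$ locates the projection of $\zeta$ on a geodesic from $a$ to $b$. By \eqref{eq:base} and \eqref{eq:conformal},
\begin{equation}\label{eq:equiv}
m_{ga,gb}=g_*m_{a,b},\qquad p_{ga,gb}(g\zeta)=p_{a,b}(\zeta)+\tfrac12\big(b(g^{-1}o)-a(g^{-1}o)\big).
\end{equation}

\subsection{Regularity of the Gromov product}
In the discrete case we need a substitute for \eqref{eq:strong}. By Assumption \ref{ass:horo} some horofunction is alone in its fibre, and so are its translates. Pick two distinct such points $\xi_-,\xi_+$. The space $\hS$ is totally disconnected, so it has a clopen partition $\hS=X_-\sqcup X_+$ with $\xi_\pm\in X_\pm$. The Gromov product is locally constant where it is finite. By compactness there are clopen neighbourhoods $V_\pm\subset X_\pm$ of $\xi_\pm$ such that
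\begin{equation}\label{eq:gate}
(a|b)=(a|\xi_+)\ \text{ on }X_-\times V_+,\qquad (a|b)=(\xi_-|b)\ \text{ on }V_-\times X_+ .
\end{equation}
The product is bounded on these two sets. As $\xi_\pm$ is alone in its fibre, $V_\pm$ contains every $a$ for which $(a|\xi_\pm)$ is large enough. We can therefore fix open neighbourhoods $U_\pm\subset V_\pm$ of $\xi_\pm$ in $S\cup\partial S$ and a constant $k_1$ such that
\begin{equation}\label{eq:margin}
a\in U_\pm\ \text{ and }\ (a|a')\ge k_1\quad\Longrightarrow\quad a'\in V_\pm .
\end{equation}

\begin{lem}\label{lem:recur}
In the discrete case, let $U,U'$ be open subsets of $S\cup\partial S$ which meet $\partial S$ and have disjoint closures. Let $E(s,k)$ be the set of $\xi\in Z$ for which no $u\in\Gamma$ satisfies
\[
s\le|uo|\le s+k,\qquad u^{-1}o\in U,\qquad u^{-1}\xi\in U'.
\]
Then $\sup_{s\geq0}\nu(E(s,k))\to0$ as $k\to\infty$.
\end{lem}

\begin{proof}
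Every orbit accumulates on all of $\partial S$, so finitely many translates of $U$ cover $S\cup\partial S$. Hence every vertex is within bounded distance of a point $uo$ with $u^{-1}o\in U$. Fix $\eta\in U'\cap Z$. For such a $u$ we have $(uo|u\eta)=|uo|-O(1)$, and $uU'$ contains $O(u\eta,|uo|+C)$. It follows that, for some $k_0$, every set $O(\xi,s)$ contains a set $O(\xi',s+k_0)$ disjoint from $E(s,k_0)$.

Now use a system of dyadic cubes \cite{Chr} on $\partial S$, which is Ahlfors regular by \eqref{eq:conformal}. Each cube whose scale lies between $s$ and $s+k-O(1)$ contains a subcube, a bounded number of generations below it, which is disjoint from $E(s,k)$. By iteration, $\nu(E(s,k))\le Ce^{-ck}$.
\end{proof}

In both cases, for a suitable $d_0$, we choose measurably for every $\xi\in Z$ and $s\ge0$ a point $x=x(\xi,s)\in\Gamma o$ with $\big||x|-s\big|\le d_0$ and $(x|\xi)\ge s-d_0$.

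\begin{lem}\label{lem:good}
Almost every $\xi\in Z$ is alone in its fibre. Moreover there are sets $G_k(s)\subset Z$, equal to $Z$ in the continuous case, with $\sup_s\nu(Z\setminus G_k(s))\to0$ as $k\to\infty$, such that for $\xi\in G_k(s)$, $x=x(\xi,s)$, $t\in\R$ and $f\in L^2(\nu)$,
\[
\Big|\int_Z e^{(\alpha+2it)(x|\zeta)}f(\zeta)\,d\nu(\zeta)-\int_{(\xi|\zeta)\le s}e^{(\alpha+2it)(\xi|\zeta)}f(\zeta)\,d\nu(\zeta)\Big|\le C_k(1+|t|)f^*(\xi).
\]
\end{lem}

\begin{proof}
Since $(x|\zeta)\le s+d_0$, for any fixed $K$ the region $(\xi|\zeta)\ge s-K$ contributes at most $C_Kf^*(\xi)$ to each integral.

In the continuous case, \eqref{eq:strong} gives $|(x|\zeta)-(\xi|\zeta)|\le Ce^{(\xi|\zeta)-s}$ when $(\xi|\zeta)\le s-d_0-1$. The region $j\le(\xi|\zeta)<j+1$ thus contributes at most $C(1+|t|)e^{j-s}f^*(\xi)$ to the difference, and we sum over $j\le s$.

In the discrete case, suppose that $u^{-1}o\in U_-$ and $u^{-1}\xi\in U_+$, so that $(uo|\xi)=|uo|-O(1)$. Let $C$ be large, and let $x,\zeta\in\hS$ satisfy $(x|\xi)\ge|uo|+C$ and $(\xi|\zeta)\le|uo|-C$. Then $(x|\xi)_{uo}\ge k_1$ and $(o|\zeta)_{uo}\ge k_1$. By \eqref{eq:margin}, we have $x,\xi\in uV_+$ and $o,\zeta\in uV_-$. Computing at the base point $uo$ with \eqref{eq:gate}, we get
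\[
(x|\zeta)-(\xi|\zeta)=(x|\zeta)+(\xi|o)-(\xi|\zeta)-(x|o)=0 .
\]
For $s\ge k$, let $G_k(s)$ be the set of $\xi$ admitting such a $u$ with $s-k\le|uo|\le s-d_0-C$. For $s<k$, let $G_k(s)=Z$. The estimate follows, and Lemma \ref{lem:recur} bounds the measure of the complement.

Finally, almost every $\xi$ admits such elements $u$ with $|uo|$ arbitrarily large. If $x$ lies in the fibre of such a $\xi$, we obtain $(x|\zeta)=(\xi|\zeta)$ for all $\zeta\in S$, that is $x=\xi$.
\end{proof}

In particular, continuous functions on $\partial S$ are dense in $L^1(\nu)$ and in $L^2(\nu)$.

\subsection{The space of horospheres}
View $(\zeta,s)\in Z\times\R$ as the function $h=\zeta+s$ on $S$. By \eqref{eq:conformal}, the formula $\pi(g)F(h)=F(h\circ g)$ defines a unitary representation of $\Gamma$ on
\[
\mathcal H=L^2(Z\times\R,\ d\nu\,e^{\alpha s}ds).
\]

\begin{defi}
A vector $y\in\mathcal H$ is a \emph{Bessel vector} if $y\ne0$ and $\sum_g|\langle\pi(g)F,y\rangle|^2\le C\|F\|^2$ for some $C$ and all $F\in\mathcal H$.
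\end{defi}

\begin{prop}\label{prop:compress}
If there is no Bessel vector, the balls of $S$ are compressible.
\end{prop}

\begin{proof}
Fix $\psi$ and put $\Psi(h)=\int_{\{h<0\}}\psi\,d\lambda$ for $h=y+s$, $(y,s)\in\hS\times\R$. This function is bounded and vanishes for large $s$, so $\Psi\in\mathcal H$. For a finitely supported $b:\Gamma\to\R$, let $\pi(b)=\sum b(g)\pi(g)$ and $T_bf(g)=\sum_{g'}b(g')f(gg')$. We claim that
\begin{equation}\label{eq:dominate}
\limsup_{R\to\infty}\ \sup_z\|T_bf^\psi_{R,z}\|\le C\|\pi(b)\Psi\|_{\mathcal H},
\end{equation}
with $C$ independent of $b$. With $F=\pi(b)\Psi$, the definitions give
\[
\|T_bf^\psi_{R,z}\|^2=\int_{\hS\times\R}F^2\,dM_{R,z},\qquad M_{R,z}=e^{-\alpha R}\sum_g\delta_{(gz,\,|gz|-R)} .
\]
We may keep $z$ in a compact set. The mass of $\hS\times(-\infty,s]$ is $O(e^{\alpha s})$, so it suffices to bound the vague limits $M$ of $M_{R,z}$ as $R\to\infty$. They are carried by $Z\times\R$.

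In the continuous case $F$ is continuous. The equidistribution theorem of Margulis and Roblin \cite[Th\'eor\`eme 4.1.1]{Rob} states that $e^{-\alpha R}\sum_{|gz|\le R}\delta_{gz}$ converges weakly to $c(z)\nu$, with $c$ continuous. Hence $M$ is a bounded multiple of $d\nu\,e^{\alpha s}ds$.

In the discrete case we may take $R\in\Z$, and $M$ is carried by $Z\times\Z$. The vertices $y$ with $|y|=n$ and $(y|\xi)\ge r$ lie in a ball of radius $n-r+O(1)$, so $M(O(\xi,r)\times\{s\})\le Ce^{\alpha(s-r)}$. By \eqref{eq:conformal} and a covering argument, the image of $M(\cdot\times\{s\})$ in $\partial S$ is at most $Ce^{\alpha s}$ times that of $\nu$. Almost every fibre being a single point, $M(\cdot\times\{s\})\le Ce^{\alpha s}\nu$. Since $F(\cdot,s)$ is continuous and $F(\zeta,s)=F(\zeta,\lfloor s\rfloor)$, the claim \eqref{eq:dominate} holds in this case too.

Let $\mathcal H_\Psi$ be the closed real span of $\pi(\Gamma)\Psi$. We show that the pairs $(b,\pi(b)\Psi)$ are dense in $\ell^2(\Gamma)\oplus\mathcal H_\Psi$. Otherwise some nonzero $y\in\mathcal H_\Psi$ has square summable coefficients $\langle y,\pi(g)\Psi\rangle$. The map sending such vectors to their coefficients is closed, injective and equivariant. Its polar decomposition gives an equivariant isometry $V$ from a nonzero invariant subspace into $\ell^2(\Gamma)$. Then $V^*\delta_1$ is a Bessel vector, which is excluded.

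Thus, for any $\eta>0$, there is $b$ with $\|b\|_2\le\eta$ and $\|\Psi-\pi(b)\Psi\|\le\eta$. Let $P_\eta$ be the spectral projection of $(1-T_b)^*(1-T_b)$ for the interval $[0,1/4]$. Then $\|(1-P_\eta)f\|\le2\|(1-T_b)f\|$, and \eqref{eq:dominate} gives
\[
\limsup_{R\to\infty}\ \sup_z\|(1-P_\eta)f^\psi_{R,z}\|\le2C\eta .
\]
On the other hand $\|T_bP_\eta\delta_1\|^2=\tau(T_bP_\eta T_b^*)\le\|b\|_2^2$. Hence $\|P_\eta\delta_1\|\le\frac12\|P_\eta\delta_1\|+\eta$, that is $\tau(P_\eta)\le4\eta^2$. It remains to take $P=\bigvee_kP_{\eta_k}$ with $4\sum_k\eta_k^2\le\varepsilon$.
\end{proof}

\section{Oscillatory integrals on the boundary}\label{sec:osc}

By Propositions \ref{prop:construct} and \ref{prop:compress}, it remains to understand what a Bessel vector implies. Set
\[
W_t(\xi;s,M)=\int_{s<(\xi|\zeta)\le s+M}e^{(\alpha+2it)(\xi|\zeta)}\,d\nu(\zeta).
\]
The trivial bound on this integral is $O(M)$.

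\begin{prop}\label{prop:osc}
Assume that there is a Bessel vector. Then, for every $t$ in a set of positive Lebesgue measure, there is a probability measure $\nu'\ll\nu$ such that, for every $k$,
\begin{equation}\label{eq:osc}
\sup_{M\ge1}\ \limsup_{L\to\infty}\ \frac1L\int_0^L\int_{G_k(s)\cap G_k(s+M)}|W_t(\xi;s,M)|^2\,d\nu'(\xi)\,ds<\infty .
\end{equation}
\end{prop}

\begin{proof}
The transform $F_t(\zeta)=\int F(\zeta,s)e^{(\alpha/2+it)s}ds$ identifies $\mathcal H$ with $L^2(\R,dt;L^2(\nu))$, up to a constant factor in the norm, and
\[
(\pi(g)F)_t(\zeta)=e^{-(\alpha/2+it)\zeta(go)}F_t(g^{-1}\zeta).
\]
Let $(y_t)$ be the complex conjugate of the transform of a Bessel vector, and put
\[
Q_t(x)=\int e^{(\alpha+2it)(x|\zeta)}y_t(\zeta)\,d\nu(\zeta).
\]
For $t_0\in\R$ and $L\geq 1$, write $\Av$ for the average over $t\in[t_0,t_0+1/L]$. By Lebesgue's differentiation theorem, the set of $t_0$ for which $y_{t_0}\neq0$ and $\Av\|y_t-y_{t_0}\|^2\to0$ as $L\to\infty$ has positive measure. Fix such a $t_0$. The constants below may depend on $t_0$ and $k$, but not on $M$ or $L$.

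Apply the Bessel inequality to $F_t(\zeta)=Le^{itc}\one_{[t_0,t_0+1/L]}(t)$, where $c\in\R$. By \eqref{eq:base}, it reads
\begin{equation}\label{eq:bessel}
\sum_{x\in\Gamma o}e^{-\alpha|x|}\,\big|\Av\, e^{it(c-|x|)}Q_t(x)\big|^2\le CL,
\end{equation}
uniformly in $c$. If $x(\xi,s)=x$, then $\big|s-|x|\big|\le d_0$ and $\xi$ belongs to a set of measure $O(e^{-\alpha|x|})$ depending only on $x$. Integrating \eqref{eq:bessel} over an interval of values of $c$ of length $2d_0$, we therefore get
\[
\int_0^\infty\!\!\int_Z\big|\Av\, e^{it(c-s)}Q_t(x(\xi,s))\big|^2d\nu(\xi)\,ds\le CL,
\]
again uniformly in $c$. Use this with $c=0$, and then with $c=M$ and $s+M$ in place of $s$. We obtain
\[
\frac1L\int_0^L\!\!\int_Z\Big|\Av\, e^{-its}\big(Q_t(x(\xi,s+M))-Q_t(x(\xi,s))\big)\Big|^2d\nu(\xi)\,ds\le C .
\]
Introduce the operators
\[
A_{s,t}f(\xi)=\int_{s<(\xi|\zeta)\le s+M}e^{\alpha(\xi|\zeta)+2it((\xi|\zeta)-s)}f(\zeta)\,d\nu(\zeta).
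\]
By Lemma \ref{lem:good}, on $G_k(s)\cap G_k(s+M)$ the above difference of two values of $Q_t$ equals $e^{2its}A_{s,t}y_t+O(y_t^*)$. As $\Av\|y_t^*\|^2$ stays bounded,
\begin{equation}\label{eq:local}
\frac1L\int_0^L\int_{G_k(s)\cap G_k(s+M)}\big|\Av\,e^{its}A_{s,t}y_t\big|^2\,d\nu\,ds\le C .
\end{equation}

We now fix $M$ and let $L\to\infty$. Schur's test and \eqref{eq:conformal} give $\|A_{s,t}\|\le CM$ and $\|A_{s,t}-A_{s,t_0}\|\le CM^2|t-t_0|$. So $A_{s,t}y_t$ may be replaced by $A_{s,t_0}y_{t_0}$ in \eqref{eq:local}, with an error tending to $0$. Next,
\[
\|A_{s,t_0}f-f\cdot A_{s,t_0}1\|\longrightarrow0\qquad(s\to\infty)
\]
for every $f\in L^2(\nu)$. This is clear when $f$ is continuous on $\partial S$, and follows in general by density. Finally $|A_{s,t_0}1(\xi)|=|W_{t_0}(\xi;s,M)|$, and $|\Av\,e^{its}|\ge1/2$ for $0\le s\le L$. Hence \eqref{eq:osc} holds at $t_0$, with $d\nu'=|y_{t_0}|^2d\nu/\|y_{t_0}\|^2$.
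\end{proof}

\section{Proof of Theorem \ref{thm:surf}}\label{sec:surf}

We are in the continuous case. Let $\phi_s$ be the geodesic flow. For a unit tangent vector $v$ at $x\in S$, with endpoints $v^\pm\in\partial S$, let $F_v$ be the image of $m_{v^-,v^+}$ under
\[
p_v(\zeta)=(v^+|\zeta)_x-(v^-|\zeta)_x .
\]
This is a nonzero locally finite measure on $\R$. By \eqref{eq:base} and \eqref{eq:equiv}, the function $p_v-p_{v^-,v^+}$ is constant, $F_{gv}=F_v$ for $g\in\Gamma$, and $p_{\phi_sv}=p_v-s$.

\begin{prop}\label{prop:flat}
If there is a Bessel vector, there is $\kappa>0$ such that every $F_v$ is $\kappa$ times the Lebesgue measure.
\end{prop}

\begin{proof}
Fix a real $\chi\in C_c^\infty(\R)$ and consider $\Phi(v)=\int\chi\,dF_v$ on the compact manifold $\Gamma\backslash T^1S$. This function is H\"older continuous. Indeed, locally in $v$, the products $(v^\pm|\zeta)$ are bounded on the support of $\chi\circ p_v$, the endpoints $v^\pm$ are H\"older functions of $v$ for the metric $e^{-(\cdot|\cdot)}$, and \eqref{eq:strong} applies. In particular the masses $F_v([s,s+1])$ are uniformly bounded.

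Let $t\ne0$ and $\nu'$ be given by Proposition \ref{prop:osc}. Let $v=v_\xi$ be the vector at $o$ pointing to $\xi$. As $(v^-|\xi)=0$, inequality \eqref{eq:strong} gives $(v^-|\zeta)=O(e^{-(\xi|\zeta)})$ when $(\xi|\zeta)\geq1$. Therefore, uniformly in $\xi$, $M$ and $s\ge1$,
\[
\int_{(s,s+M]}e^{2itp}\,dF_{v}(p)=W_t(\xi;s,M)+O(1).
\]
Since $\Phi(\phi_uv)=\int\chi(p-u)\,dF_v(p)$, Fubini's theorem then gives
\[
\int_s^{s+M}e^{2itu}\Phi(\phi_uv_\xi)\,du=W_t(\xi;s,M)\int\chi(q)e^{-2itq}dq+O(1).
\]

Let $\mu$ be the Bowen--Margulis probability measure, that is, the measure of maximal entropy. It is ergodic, has full support, and corresponds to the class of $\nu\otimes\nu$ on pairs of endpoints \cite{Rob}. Asymptotic geodesics have the same time averages, so the orbit of $v_\xi$ is $\mu$-equidistributed for $\nu$-almost every $\xi$. Thus \eqref{eq:osc} yields
\[
\sup_{M\geq1}\int\Big|\int_0^Me^{2itu}\,\Phi\circ\phi_u\,du\Big|^2d\mu<\infty .
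\]
As $t\ne0$, the same holds for $\Phi-\int\Phi\,d\mu$.

By Dolgopyat's theorem \cite{Dol}, the geodesic flow of a closed negatively curved surface is exponentially mixing with respect to $\mu$ for H\"older observables. So $c(u)=\mathrm{cov}_\mu(\Phi,\Phi\circ\phi_u)$ decays exponentially. Dividing the last bound by $M$ and letting $M\to\infty$, we find $\int_\R c(u)e^{2itu}du=0$. This integral is analytic in $t$ and vanishes on a set of positive measure, so $c\equiv0$. Hence $\Phi$ is constant.

As $\chi$ was arbitrary, $F_v$ does not depend on $v$. It is translation invariant because $p_{\phi_sv}=p_v-s$.
\end{proof}

\begin{prop}\label{prop:rigid}
If every $F_v$ is $\kappa$ times the Lebesgue measure, the curvature of $S$ is constant.
\end{prop}

\begin{proof}
Fix $a\in\partial S$ and orient the line $\partial S\setminus\{a\}$. On this line, define
\[
D(\eta,\zeta)=e^{\alpha((a|\eta)+(a|\zeta)-(\eta|\zeta))},\qquad d\sigma(\zeta)=\frac{2\alpha}{\kappa}\,e^{2\alpha(a|\zeta)}d\nu(\zeta).
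\]
For each $\eta$ we have $D(\eta,\cdot)=e^{\alpha(a|\eta)}e^{-\alpha p_{a,\eta}}$ and $d\sigma=(2\alpha/\kappa)D(\eta,\cdot)\,dm_{a,\eta}$. The hypothesis therefore gives
\begin{equation}\label{eq:balls}
\sigma\{\zeta:D(\eta,\zeta)\le r\}=2r\qquad\text{for all }\eta\text{ and all }r>0 .
\end{equation}

The function $D$ is symmetric and continuous, and $D(\eta,\zeta)$ goes from $0$ to $\infty$ as $\zeta$ moves away from $\eta$ on either side. It does so monotonically. Indeed, if $a,\eta,\zeta,\zeta'$ are in cyclic order, the geodesics $(a,\zeta)$ and $(\eta,\zeta')$ meet. Taking their intersection as base point gives $(a|\zeta)+(\eta|\zeta')\le(a|\zeta')+(\eta|\zeta)$, that is $D(\eta,\zeta)\le D(\eta,\zeta')$. The monotonicity is strict by \eqref{eq:balls}, since $\sigma$ has full support.

Let $T_r\eta$ be the point to the right of $\eta$ with $D(\eta,T_r\eta)=r$. Then $T_r$ is a homeomorphism, and by symmetry $T_r^{-1}\eta$ is the corresponding point to the left. So \eqref{eq:balls} reads $\sigma([T_r^{-1}\eta,T_r\eta])=2r$. In particular the atomless measure $\sigma$ is infinite at both ends, and we may identify the line with $\R$ so that $\sigma$ is the Lebesgue measure. Then $T_r^2\eta=\eta+2r$.

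The function $q_r(\eta)=T_r\eta-\eta$ is thus $2r$-periodic, and
\[
q_r(\eta)+q_r(T_r\eta)=2r,\qquad q_r\le q_{r'}\quad\text{for }r<r'.
\]
Let $r<r'$ with $r'/r$ irrational, and choose $\eta$ with $q_{r'}(\eta)\le r'$. Then $q_r\le r'$ on the dense set $\eta+2r'\Z+2r\Z$, hence everywhere. Letting $r'\downarrow r$ gives $q_r\le r$, and so $q_r\equiv r$. We have proved that $D(\eta,\zeta)=|\eta-\zeta|$. Consequently
\begin{equation}\label{eq:cross}
\frac{|\eta-\zeta|\,|\eta'-\zeta'|}{|\eta-\zeta'|\,|\eta'-\zeta|}=e^{-\alpha((\eta|\zeta)+(\eta'|\zeta')-(\eta|\zeta')-(\eta'|\zeta))}.
\end{equation}

The right side is $\Gamma$-invariant, so $\Gamma$ acts on $\partial S=\R\cup\{\infty\}$ by M\"obius transformations. The action on distinct triples is proper and cocompact. Hence $\Gamma$ is realised as the fundamental group of a closed hyperbolic surface. Apply \eqref{eq:cross} with $\eta,\eta'$ the fixed points of $g\in\Gamma\setminus\{1\}$ and $\zeta'=g\zeta$. It shows that the translation length of $g$ in $\mathbb H^2$ is $\alpha$ times its translation length in $S$. Closed negatively curved surfaces with the same marked length spectrum are isometric \cite{Otal,Cro}. Applying this to the orientable covers, after rescaling by $\alpha$, we conclude that the curvature of $S$ is constant.
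\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:surf}]
If (i) holds, there is no Bessel vector by Propositions \ref{prop:flat} and \ref{prop:rigid}. Propositions \ref{prop:compress} and \ref{prop:construct} then give (iii), which implies (ii).

Suppose that (ii) holds and that the curvature is constant. Let $G$ be the group of orientation preserving isometries of $S$, and let $g$ be uniformly distributed in $G/(\Gamma\cap G)$, independently of $\Xi$. The process $g\Xi$ is $G$-invariant. Its conditional mean given $g$ is $\rho\lambda$, so its variance in $B_R(o)$ is the average over $g$ of $\var(\Xi(B_R(g^{-1}o)))$, which is $o(\lambda(B_R(o)))$. This contradicts \cite[Theorem 1.4]{BB}, by which the ratio of variance to volume has a positive upper limit for every invariant locally square integrable point process of positive intensity on the hyperbolic plane.
\end{proof}

\section{Proof of Theorem \ref{thm:graph}}\label{sec:graph}

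We are in the discrete case, with the sets $U_\pm\subset V_\pm\subset X_\pm$ of \eqref{eq:gate} and \eqref{eq:margin}. The role of the geodesic flow is played by a semigroup of geodesic pieces which can be exchanged freely.

\subsection{Blocks}
\begin{defi}
An element $w\in\Gamma$ is a \emph{block} if $wX_+\subset V_+$ and $w^{-1}X_-\subset V_-$.
\end{defi}

Blocks form a semigroup. For a large constant $k_2$,
\begin{equation}\label{eq:isblock}
w\text{ is a block if }(wo|b)\ge k_2\text{ and }(w^{-1}o|a)\ge k_2\text{ for some }a\in U_-,\ b\in U_+ .
\end{equation}
Indeed, $w^{-1}o\in V_-$ by \eqref{eq:margin}. For $y\in X_+$ we thus have $(wy|wo)=|wo|-(y|w^{-1}o)\ge k_2-O(1)$. Hence $(wy|b)\ge k_1$ and $wy\in V_+$. The other inclusion is symmetric. In particular, high powers of a loxodromic element with repelling point in $U_-$ and attracting point in $U_+$ are blocks.

Put $c_0=(\xi_-|\xi_+)$. For vertices $x\in V_-$ and $y\in V_+$ we have $d(x,y)=|x|+|y|-2c_0$. If $w$ is a block, the equality $d(x,wy)=d(w^{-1}x,y)$ shows that
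\[
\ell(w):=|wy|-|y|=|w^{-1}x|-|x|
\]
depends on neither $x$ nor $y$. The length $\ell$ is additive, and $\ell(w)=|wo|+O(1)$.

Let $a\in V_-$ and $b\in wV_+$. Both $(a,b)$ and $(w^{-1}a,w^{-1}b)$ belong to $V_-\times V_+$, and \eqref{eq:equiv} gives $p_{a,b}(w\zeta)=p_{w^{-1}a,w^{-1}b}(\zeta)+\ell(w)$. Write
\[
\hS=X_-\sqcup\Sigma_w\sqcup wX_+,\qquad\Sigma_w=X_+\cap wX_- .
\]
Applying \eqref{eq:gate} to the two pairs, we obtain the following description of $(m_{a,b},p_{a,b})$, where $C$ is independent of $w,a,b$.
\begin{enumerate}
\item[(B1)] On $X_-$, it depends only on $a$, and $p_{a,b}\le C$.
\item[(B2)] On $\Sigma_w$, it depends on neither $a$ nor $b$, and $-C\le p_{a,b}\le\ell(w)+C$.
\item[(B3)] On $wX_+$, it is the image under $w$ of a pair depending only on $w^{-1}b$, with $\ell(w)$ added to the function, and $p_{a,b}\ge\ell(w)-C$.
\end{enumerate}
Let $F_w$ be the image under $p_{a,b}$ of the restriction of $m_{a,b}$ to $\Sigma_w$. It is a finite measure with finite support in $\frac12\Z$. Since $\Sigma_{ww'}=\Sigma_w\sqcup w\Sigma_{w'}$,
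\begin{equation}\label{eq:cocycle}
F_{ww'}=F_w+\delta_{\ell(w)}*F_{w'} .
\end{equation}

\begin{prop}\label{prop:switch}
If there is a Bessel vector, then $F_w=F_{w'}$ for all blocks $w,w'$ of the same length.
\end{prop}

\begin{proof}
Take $t$ and $\nu'$ from Proposition \ref{prop:osc}. Choose $k$ such that $\nu'(G_k(s))\ge15/16$ for all $s$, and let $K$ be the supremum in \eqref{eq:osc}. For distinct blocks $w,w'$ of the same length $\ell$, put
\[
\Delta=\Big|\int e^{2itp}\,d(F_w-F_{w'})(p)\Big| .
\]
We first show that $\Delta^2\le32K$. The constants $c_1,c_2,c_3$ below are large, and depend on $w,w'$ but not on $s,M$. We abbreviate $W(\xi)=W_t(\xi;s,M)$.

An \emph{occurrence} in $\xi\in Z$ is a pair $(u,v)\in\Gamma\times\{w,w'\}$ such that
\[
u^{-1}o\in V_-,\qquad \xi\in uvV_+,\qquad s+c_1\le|uo|\le s+M-c_1 .
\]
Let $N(\xi)$ be the number of occurrences. Given an occurrence, let $v'$ be the other element of $\{w,w'\}$, and put $\theta=uv'v^{-1}u^{-1}$ and $\xi'=\theta\xi$. Then $(u,v')$ is an occurrence in $\xi'$, and $(\xi|\xi')\ge s$. This switch has three further properties. We write $x=u^{-1}o$.

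\emph{(1) The map $\theta:uvV_+\to uv'V_+$ preserves $\nu$.} By \eqref{eq:conformal}, the Jacobian of $uv$ at $y\in V_+$ is $e^{-\alpha y(v^{-1}x)}$. The exponent involves $y(v^{-1}x)=|x|+\ell-2c_0$, which is the same for $v$ and $v'$.

\emph{(2) We have $|W(\xi)-W(\xi')|=\Delta$.} The number $W(\xi)$ is the integral of $e^{2itp}$ over $(s,s+M]$ against the image of $m_{o,\xi}$ under $p_{o,\xi}$. By \eqref{eq:equiv} and (B1)--(B3), the images for $\xi$ and $\xi'$ differ by the translate of $F_v-F_{v'}$ by $|x|-c_0$. This translate is supported in $(s,s+M]$ if $c_1$ is large.

\emph{(3) We have $|N(\xi)-N(\xi')|\le c_3$.} Let $(u_1,v_1)$ be an occurrence in $\xi$. The point $u_1o$ is within bounded distance of a ray from $o$ to $\xi$, so boundedly many occurrences satisfy $\big||u_1o|-|uo|\big|\le c_2$. The sets $V_-$, $wV_+$ and $w'V_+$ are clopen, so membership in them depends only on the restriction of a function to a fixed finite set $B\ni o$.

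If $|u_1o|<|uo|-c_2$, then $u_1B\subset uX_-$. The functions $\xi$ and $\xi'$ agree on the vertices of $uX_-$ by \eqref{eq:gate}. So $(u_1,v_1)$ is an occurrence in $\xi'$.

If $|u_1o|>|uo|+c_2$, then $u_1B\subset uvX_+$. The map $\theta$ preserves $|\cdot|$ on the vertices of $uvX_+$, because $|uvy|=|x|+\ell+|y|-2(\xi_-|y)$ for $y\in X_+\cap S$, and likewise for $v'$. So $(\theta u_1,v_1)$ is an occurrence in $\xi'$, with $|\theta u_1o|=|u_1o|$.

Thus $N(\xi')\ge N(\xi)-c_3$, and (3) follows by symmetry.

Apply Lemma \ref{lem:recur} to $U_-$ and $wU_+$ in $c_3$ disjoint intervals. It allows us to fix $M$ so large that $\nu'(N\ge c_3)\ge7/8$ for all $s$. Let $A=\{|W|<\Delta/2\}$. If $\xi\in A$ and $N(\xi)\ge c_3$, every switch $\xi'$ lies outside $A$ and has $N(\xi')\le2N(\xi)$. For a continuous function $\varphi\ge0$ on $\partial S$, property (1) therefore gives, as $s\to\infty$,
\begin{align*}
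\int_{A\cap\{N\ge c_3\}}\varphi\,d\nu&=\sum_{(u,v)}\int_{uvV_+\cap A\cap\{N\ge c_3\}}\frac{\varphi}{N}\,d\nu\\
&\le\sum_{(u,v')}\int_{uv'V_+\setminus A}\frac{2(\varphi+o(1))}{N}\,d\nu\le2\int_{Z\setminus A}\varphi\,d\nu+o(1).
\end{align*}
In the sums, $u$ satisfies the first and third conditions defining an occurrence. By approximation in $L^1(\nu)$, the resulting inequality holds for $\varphi=d\nu'/d\nu$. So $3\nu'(Z\setminus A)\ge7/8-o(1)$, and $\nu'(Z\setminus A)\ge1/4$ for large $s$. Then $|W|\ge\Delta/2$ on a subset of $G_k(s)\cap G_k(s+M)$ of $\nu'$-measure at least $1/8$, which proves $\Delta^2\le32K$.

This bound holds for all pairs of blocks of equal length. Compare $w^n$ with the product of $n$ factors equal to $w'$ at the positions in $J\subset\{0,\dots,n-1\}$ and to $w$ elsewhere. By \eqref{eq:cocycle},
\[
\Delta^2\,\Big|\sum_{j\in J}e^{2itj\ell}\Big|^2\le32K .
\]
Some third of the unit circle contains at least $n/3$ of the numbers $e^{2itj\ell}$, so the sum can be given modulus at least $n/6$. Hence $\Delta=0$. This holds for a set of $t$ of positive measure, and so $F_w=F_{w'}$.
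\end{proof}

We can now state the discrete analogue of Proposition \ref{prop:flat}. Let $Z_0=\supp(\nu)$. This set meets every fibre.

\begin{cor}\label{cor:flat}
If there is a Bessel vector, there are $\ell_0,\kappa>0$ such that
\begin{equation}\label{eq:flat}
m_{a,b}\{j-\ell_0<p_{a,b}\le j\}=\kappa
\end{equation}
for all $j\in\R$ and all $a,b\in Z_0$ lying in different fibres.
\end{cor}

\begin{proof}
Fix a block $w_0$ of length $\ell_0>0$ and let $\kappa=F_{w_0}(\R)$. For any block $w$ we have $F_{ww_0}=F_{w_0w}$. Evaluating both sides on $(-\infty,j]$ with \eqref{eq:cocycle} gives
\begin{equation}\label{eq:bulk}
F_w((j-\ell_0,j])=\kappa\qquad\text{for }\ell_0+C<j<\ell(w)-C .
\end{equation}

By Lemma \ref{lem:recur}, for $\nu\otimes\nu$-almost every $(a,b)$ there are $u,u'\in\Gamma$, with $|uo|$ and $|u'o|$ arbitrarily large, such that
\[
a\in uU_-,\qquad o\in uU_+\cap u'U_-,\qquad b\in u'U_+ .
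\]
The points $uo$ and $u'o$ lie near rays from $o$ to $a$ and to $b$. Hence $w=u^{-1}u'$ is a block, by \eqref{eq:isblock} applied with the points $u'^{-1}o\in U_-$ and $u^{-1}o\in U_+$. Moreover $u^{-1}a\in V_-$ and $u^{-1}b\in wV_+$. With errors depending only on $(a|b)$, we have
\[
\ell(w)=|uo|+|u'o|+O(1),\qquad p_{a,b}\circ u=p_{u^{-1}a,u^{-1}b}-|uo|+O(1),
\]
the last error being a constant function. For fixed $j$ and $u,u'$ far enough, \eqref{eq:flat} follows from (B1)--(B3) and \eqref{eq:bulk}. Since $m_{a,b}\ne0$, we get $\kappa>0$.

On the set measured in \eqref{eq:flat}, both $(a|\zeta)$ and $(b|\zeta)$ are at most $(a|b)+\delta+|j|+\ell_0$. For any $K$, the function $\min((a|\zeta),K)$ is locally constant in $a$, uniformly in $\zeta$. So the left side of \eqref{eq:flat} is locally constant in $(a,b)$, and the identity extends to all the pairs in the statement.
\end{proof}

\subsection{Conclusion}
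\begin{proof}[Proof of Theorem \ref{thm:graph}]
By Propositions \ref{prop:construct} and \ref{prop:compress}, it suffices to show that the existence of a Bessel vector contradicts Assumption \ref{ass:tree}. So assume \eqref{eq:flat}. Let $a,a'\in Z_0$ lie in different fibres, and consider the continuous function
\[
h:Z_0\to\tfrac12\Z\cup\{\pm\infty\},\qquad h(\zeta)=(a'|\zeta)-(a|\zeta).
\]
It equals $-\infty$ on the fibre of $a$ and $+\infty$ on the fibre of $a'$. We claim that it is constant on every other fibre as well.

Let $b_0$ and $b_1$ be points where $h$ attains its minimum and its maximum on the intersection of such a fibre with $Z_0$. By compactness there is $s_0$ such that, on $Z_0\cap O(b_0,s_0)$, the products $(a|\cdot)$ and $(a'|\cdot)$ are bounded and $h(b_0)\le h\le h(b_1)$. Put
\[
A_n=\{\zeta\in Z_0:s_0\le(b_0|\zeta)\le n\}.
\]
The functions $(b_0|\cdot)$ and $(b_1|\cdot)$ differ by at most $\delta$. So, for $c\in\{a,a'\}$ and $b\in\{b_0,b_1\}$, the set $A_n$ lies between the subsets $\{C\le p_{c,b}\le n-C\}$ and $\{-C\le p_{c,b}\le n+C\}$ of $Z_0$. By \eqref{eq:flat}, the four masses $m_{c,b}(A_n)$ all equal $\kappa n/\ell_0+O(1)$. Since $dm_{a',b}=e^{\alpha(h-h(b))}dm_{a,b}$, we obtain
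\[
\int_{A_n}\big(e^{\alpha(h-h(b_0))}-1\big)\,dm_{a,b_0}=O(1),\qquad \int_{A_n}\big(1-e^{\alpha(h-h(b_1))}\big)\,dm_{a,b_1}=O(1).
\]
Both integrands are nonnegative, and the two measures are comparable. If $h(b_0)<h(b_1)$, the sum of the integrands is bounded below by a positive constant, so that $m_{a,b_0}(A_n)=O(1)$. This is false, and the claim is proved.

Thus $h$ descends to a continuous function on $\partial S$, and $\{h>0\}$ is a clopen set separating the images of $a$ and $a'$. Hence $\partial S$ is totally disconnected. A hyperbolic group with totally disconnected boundary is virtually free \cite[Chapter 7]{GH}. So $S$ is quasi-isometric to a tree, contrary to Assumption \ref{ass:tree}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tilings}]
In both cases $\partial S$ is a sphere of positive dimension, so Assumption \ref{ass:tree} holds.

(a) Given vertices $x,x'$ and an integer $c$, let $A=\{y:d(x,y)-d(x',y)\le c\}$. Geodesics from $x$ to points of $A$ stay in $A$, and geodesics from $x'$ to points of $S\setminus A$ stay in $S\setminus A$. A boundary point adherent to both sets is therefore the endpoint of a ray from $x$ in $A$ and of a ray from $x'$ in $S\setminus A$. There are at most two such points. Otherwise, joining three of them to a point outside the disc would give a planar graph with a $K_{3,3}$ minor. There are countably many triples $(x,x',c)$, so all but countably many $\xi\in\partial S$ satisfy Assumption \ref{ass:horo}.

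By Selberg's lemma, the symmetry group $G$ of the tiling has a torsion-free subgroup $\Gamma$ of finite index, to which Theorem \ref{thm:graph} applies. Translate the resulting process by an independent uniform element of $G/\Gamma$. The new process is $G$-invariant. All the translates have the same mean measure, so its variances are averages of the former ones, and it is hyperuniform.

(b) The group acts freely and transitively on the chambers, and the distance between two chambers is the number of mirrors separating them. So $d(x,y)-d(x',y)$ depends only on the side on which $y$ lies of each of the finitely many mirrors separating $x$ from $x'$. Assumption \ref{ass:horo} thus holds at any $\xi$ which is not in the boundary of a mirror, and Theorem \ref{thm:graph} applies.
\end{proof}

\end{document}
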